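# SPZO: Linearly Many Fixed Sign Vectors Suffice to Find Goldstein Stationary Points of Lipschitz Losses In Place

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers such as FZOO keep memory at the inference level by perturbing the weights in place with sign vectors regenerated from short seeds. A short seed can name only a small set of directions. Guarantees for nonsmooth nonconvex losses instead rely on a continuum of directions, and descent along a fixed finite set is known to stall at kinks. Must short seeds therefore cost speed? We show that, with exact loss values, they need not.

Our optimizer, **SPZO**, perturbs its starting point once and then moves only along a fixed pool of $O(d)$ sign vectors in $\mathbb R^d$. Besides the weights, it keeps one pool index and a constant number of scalars. One pool serves every $G$-Lipschitz loss that is bounded below. SPZO returns a point that is $(\delta,\epsilon)$-Goldstein stationary in expectation, using
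$$O\Big(\frac{d\Delta}{\delta\epsilon}\Big(\frac{G^2}{\epsilon^2}+\log 2d\Big)\Big)$$
expected evaluations, where $\Delta$ bounds the initial gap plus $G\delta$. The leading term matches the best known bound linear in $d$ for unrestricted algorithms, and the pool size is optimal up to a constant.

The linear-size pool is found at random. An explicit pool with seeds of $2\lceil\log_2d\rceil+1$ bits gives the same rate. For sampled losses that are each $G$-Lipschitz, a variant needs $O(d^{3/2}G^2\Delta/(\delta\epsilon^3))$ expected evaluations. The proofs rest on a dimension-free comparison between line searches along the pool and Langevin dynamics.

## 1 Introduction

ZO fine-tuning saves memory because it never stores a perturbation. MeZO [1] adds a random vector to the weights, evaluates the loss, and removes the vector by regenerating it from its seed. FZOO, by Dang et al. [2], uses vectors of signs and also applies them to non-differentiable objectives. Its authors ask whether inference-level memory has to be paid for in speed.

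For smooth losses, the seed causes no difficulty: a few moments of the direction determine the progress of a small step. Nonsmooth losses, such as those of ReLU networks, raise three obstacles.

(i) **Smoothing needs long seeds.** Existing rates [3, 4, 5] use perturbations with a continuous distribution on a sphere. Undoing such a perturbation requires remembering about $d$ numbers. Averaging a Lipschitz loss over finitely many perturbations does not make it differentiable.

(ii) **Fixed directions stall.** At a kink, every direction in a finite set can point uphill although the point is far from stationary [6].

(iii) **The fastest methods have state.** The $O(d\delta^{-1}\epsilon^{-3})$ method of Kornowski and Shamir [5] maintains a momentum vector.

With an extra $d$-vector of memory, any direction can be assembled from coordinate moves, so the restrictions matter in combination. **Can a method with a short seed and no optimizer state match that rate on every Lipschitz loss?**

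For exact loss values, the answer is **yes**, up to an additive logarithmic term. Our contributions are:

1. **SPZO**, a Sign-Pool Zeroth-order Optimizer. After one random perturbation of the start, it performs backtracking searches along a fixed pool, against a randomly raised acceptance threshold (Section 3.2).
2. A **comparison with Langevin dynamics**. It holds for every Lipschitz loss and every pool that remains nearly isotropic after a small fraction of its vectors is deleted. Its constant does not depend on $d$ (Section 3.4).
3. **Convergence with $O(d)$ fixed directions**, at the rate in the abstract. Fewer than $d$ directions cannot suffice. Sampled Lipschitz losses cost a further factor $\sqrt d$ in the leading term (Section 3.5).
4. Two consequences for exact values. If the loss depends on only $k$ directions, $O(k)$ random seeds suffice and $k$ replaces $d$. If its Gibbs measure satisfies a Poincaré inequality, the same steps give a sampler with an explicit spectral gap.

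## 2 Related Works

**Zeroth-order fine-tuning.** FZOO [2] divides its estimate by the standard deviation of a batch of losses. Ye and Luo [7] analyze this normalization under generalized smoothness. FedKSeed [8] restricts updates to a finite pool of seeds to save communication. We keep the seeds, signs and in-place updates of this literature, but change the update rule.

**Nonsmooth nonconvex optimization.** With gradients, Goldstein stationarity takes $O(\delta^{-1}\epsilon^{-3})$ queries [9, 10]. This is tight for zero-respecting algorithms [11], and no deterministic first-order algorithm has polynomial complexity [12, 13]. With function values, the bound improved from $d^{3/2}\delta^{-1}\epsilon^{-4}$ [3] to $d^{3/2}\delta^{-1}\epsilon^{-3}$ [4] and then to $d\delta^{-1}\epsilon^{-3}$ [5]. In suitable parameter ranges, Xia and Yuan [14] prove lower bounds of order $d\delta^{-1}\epsilon^{-3}$ for stochastic values and $d\delta^{-1}\epsilon^{-1}$ for exact values.

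**Direct search.** Pattern search uses finitely many directions and can fail on nonsmooth functions [6]. Mesh adaptive direct search repairs this with an asymptotically dense set of directions [15]. Our result shows that random uphill moves can replace density when the goal is Goldstein stationarity.

**Sampling and frames.** Our step is a form of Neal's slice sampling [16]. The minibatch variant uses the factorized Metropolis filter with Poisson thinning [17, 18]. Reading entropy dissipation as a stationarity guarantee follows Balasubramanian et al. [19], who treat smooth potentials. Bounding a line-based sampler through a dual divergence equation is, as we recall it, also the approach of Kook and Vempala [20] for convex bodies. Our clipping of frame coefficients adapts the construction of Kashin representations by Lyubarskii and Vershynin [21]. Here the coefficients are functions, and their directional derivatives must be controlled as well.

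## 3 Methods

We define the target and the pools (Section 3.1), then give the optimizer (Section 3.2) and its implementation (Section 3.3). Sections 3.4 and 3.5 state the guarantees. All proofs are in Appendix A.

### 3.1 Preliminaries

For a Lipschitz loss $L:\mathbb R^d\to\mathbb R$, let $\partial_\delta L(\theta)$ be the convex hull of the Clarke subdifferentials at points within distance $\delta$ of $\theta$. The point $\theta$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta L(\theta))\le\epsilon$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the norm of $L^2(dx)$, and $\partial_u=u\cdot\nabla$. A *pool* is a finite list of nonzero vectors, and $\mathbb E_u$ is the uniform average over it.

**Definition 3.1 (Robust pool).** Let $0<\alpha<1$. A pool in $\mathbb R^d$ is *$\alpha$-robust* if all its vectors satisfy $|u|^2\le d/\alpha$, and every sublist $S$ containing at least a $1-\alpha$ fraction of them satisfies
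$$\big\|\mathbb E_u[uu^\top\mathbf 1_{u\in S}]-I\big\|_{\rm op}\le10^{-3}.$$

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\alpha$. For all pools constructed below, $\alpha$ is an absolute constant.

### 3.2 Sign-Pool Zeroth-Order Optimization

> **Algorithm 1: SPZO**
>
> **Input:** start $\theta_{\rm in}$, a pool, radius $\delta$, temperature $\tau$, width $s=\tau/G$, budget $T$.
>
> Set $\theta\leftarrow\theta_{\rm in}+(\delta/\sqrt d)z$ with $z\sim\mathcal N(0,I)$, and set $l\leftarrow L(\theta)$. Draw $T'$ uniformly from $\{0,\dots,T-1\}$. Perform the following step $T'$ times and return $\theta$.
>
> 1. Draw $u$ from the pool, $Z\sim\mathrm{Exp}(1)$ and $U\sim\mathrm{Unif}[0,1]$. Set $y\leftarrow l+\tau Z$ and $Q\leftarrow[-Us,(1-U)s)$.
> 2. Draw $t$ uniformly from $Q$. Set $\theta\leftarrow\theta+tu$ and $l\leftarrow L(\theta)$.
> 3. If $l\ge y$, set $\theta\leftarrow\theta-tu$, replace $Q$ by its half containing $0$, and return to line 2.

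Each step ends almost surely, because $L$ is continuous.

#### 3.2.1 Motivation of SPZO

Randomized smoothing averages gradients over a perturbation that must later be removed. SPZO instead averages them over the distribution of the iterate itself, which costs no memory. Every line search preserves the same measure $e^{-L/\tau}d\theta$, so the free energy of that distribution decreases. We show that when it decreases slowly, the gradients near a typical iterate nearly cancel.

**Variant.** *SPZO-B* handles $L(\theta)=\mathbb E_\xi L(\theta;\xi)$ using only sampled losses. It has the same initial perturbation and stopping rule. Let $m\ge0$ be the least integer with $2^m\ge2\max_u|u|$. A step is idle with probability $1/2$. Otherwise:

1. Draw $u$ from the pool, $j$ uniformly from $\{0,\dots,m\}$, and $t$ uniformly from $[-s2^{-j},s2^{-j}]$.
2. Draw a Poisson number of independent samples $\xi$, with mean $G|t||u|/\tau$.
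3. Each sample independently vetoes with probability $(L(\theta+tu;\xi)-L(\theta;\xi))_+/(G|t||u|)$. Move to $\theta+tu$ if there is no veto.

### 3.3 Efficient Implementation of the Pool

**Lemma 3.2.** There are absolute constants $\alpha$ and $C_1$ with the following properties.

(a) Let $\Pi\in\mathbb R^{k\times d}$ have orthonormal rows, and draw $C_1k$ independent uniform sign vectors in $\mathbb R^d$. With probability at least $0.99$, their images under $\Pi$ form an $\alpha$-robust pool in $\mathbb R^k$. In particular, $\mathbb R^d$ has an $\alpha$-robust pool of $C_1d$ sign vectors.

(b) Every pool of sign vectors with unbiased, four-wise independent coordinates is $\alpha$-robust.

For (b), label the coordinates by distinct elements $x_i$ of the field with $2^{\lceil\log_2d\rceil}$ elements, and use the standard construction [22]
$$u_i=(-1)^{a_0+\operatorname{Tr}(a_1x_i+a_3x_i^3)}.$$
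The seed consists of one bit $a_0$ and two field elements $a_1,a_3$. It fits in 64 bits when $d\le2^{31}$.

This pool needs no storage and no assumption on a pseudorandom generator. The initial Gaussian perturbation is added coordinate by coordinate and is never undone. Thus the entire state beyond the weights is one seed and $O(1)$ scalars. The smaller pool in (a) is a fixed table, for which we do not give a short description. As usual in oracle complexity, arithmetic is exact.

### 3.4 Comparison with Langevin Dynamics

Rescale by $x=\theta/s$ and $V(x)=L(sx)/\tau$. If $L$ is $G$-Lipschitz, then $V$ is $1$-Lipschitz and the search width is $1$. Let $\pi(dx)=e^{-V(x)}dx$, which may have infinite mass, and let $P$ be the transition kernel of one step. For $f\in L^2(\pi)$ define
$$\mathcal E(f)=\frac12\iint(f(x)-f(y))^2\,\pi(dx)P(x,dy),\qquad K(f)^2=\inf_g\int\big((f-g)^2+|\nabla g|^2\big)\,d\pi .$$
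Put $\omega=1$ for SPZO and $\omega=1/(m+1)$ for SPZO-B.

**Proposition 3.3.** Let the pool be $\alpha$-robust and let $L$ be $G$-Lipschitz. For SPZO-B, let every $L(\cdot;\xi)$ be $G$-Lipschitz. Then, for all $f\in L^2(\pi)$,
$$K(f)^2\le C\,\mathcal E(f)/\omega .$$

**Remark 3.4.** The integral $\int|\nabla g|^2d\pi$ is the Dirichlet form of Langevin dynamics. The proposition says that a function nearly invariant under one SPZO step is close to a function with small Langevin energy.

Redundancy of the pool matters. Take the coordinate pool $\{\sqrt d\,e_i\}$, $V=0$, and a unit-norm $f$ that oscillates rapidly in $x_1$ and varies slowly in the other coordinates. Then $K(f)\approx1$, while $\mathcal E(f)\approx1/d$.

### 3.5 Convergence Analysis

**Assumption 3.5.** The loss $L$ is $G$-Lipschitz, $\delta>0$, $0<\epsilon\le G$, and $L(\theta_{\rm in})-\inf L+G\delta\le\Delta<\infty$.

**Theorem 3.6 (Convergence of SPZO).** Let Assumption 3.5 hold and let the pool be $\alpha$-robust. There are $c_0,C_0>0$, depending only on $\alpha$, such that the choices
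$$\tau=\frac{c_0\epsilon\delta}{d},\qquad T=\Big\lceil\frac{C_0\,dG^2\Delta}{\omega\,\delta\epsilon^3}\Big\rceil$$
give the following guarantees.

(a) With exact values of $L$, the output of SPZO satisfies $\mathbb E\operatorname{dist}(0,\partial_\delta L(\theta))\le\epsilon$. The expected number of evaluations is
$$O\Big(\frac{dG^2\Delta}{\delta\epsilon^3}+\frac{d\Delta\log 2d}{\delta\epsilon}\Big).$$

(b) If every $L(\cdot;\xi)$ is $G$-Lipschitz, the output of SPZO-B satisfies the same inequality. The expected number of sample evaluations is $O(d^{3/2}G^2\Delta/(\delta\epsilon^3))$.

By Lemma 3.2, $C_1d$ sign vectors suffice for all these losses at once. Fewer than $d$ vectors do not. To see this, take a unit vector $v$ orthogonal to the pool and $L(\theta)=2\epsilon(v\cdot(\theta-\theta_{\rm in})+4\delta)_+$, with $2\epsilon\le G$. No step changes $v\cdot\theta$, so with probability above $0.99$ every iterate has $\operatorname{dist}(0,\partial_\delta L(\theta))=2\epsilon$.

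**Corollary 3.7 (Few seeds for low-dimensional losses).** Under Assumption 3.5, suppose $L(\theta)=g(\Pi\theta)$ for an unknown $\Pi\in\mathbb R^{k\times d}$ with orthonormal rows. Run SPZO with $C_1k$ random sign vectors, replacing $d$ by $k$ in its parameters. With probability at least $0.99$ over the pool, Theorem 3.6(a) holds with $k$ in place of $d$.

For these losses, the leading term is $O(k)$ times the first-order rate.

**Corollary 3.8 (Sampling).** Let $L$ be $G$-Lipschitz and let the pool be $\alpha$-robust. Suppose the measure $e^{-L/\tau}d\theta$ is finite and, once normalized, has Poincaré constant $C_P$. Then the SPZO step has spectral gap at least $c/(1+C_PG^2/\tau^2)$. At stationarity it uses $O(1)$ evaluations in expectation.

A linear-size pool also makes these evaluations cheap when $L(\theta)=g(A\theta)$ with $A\in\mathbb R^{n\times d}$. The products $Au$ can be precomputed and stored in $O(nd)$ space. A trial then costs $O(n)$ operations and one call to $g$, whereas multiplying $A$ by a fresh dense direction costs $O(nd)$.

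## 4 Conclusion

With exact values of a Lipschitz loss, short seeds and a constant number of scalars attain the leading $d\delta^{-1}\epsilon^{-3}$ rate, and $\Theta(d)$ fixed directions are necessary and sufficient for this search. The results concern SPZO and do not establish convergence of FZOO's own update. The constants are large, and we report no experiments. We leave open whether the extra $\sqrt d$ for sampled losses can be removed, and whether a linear-size robust pool can be made explicit.

## References

[1] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[2] S. Dang, Y. Guo, Y. Zhao, H. Ye, X. Zheng, G. Dai, I. Tsang. FZOO: Fast zeroth-order optimizer for fine-tuning large language models towards Adam-scale speed. arXiv:2506.09034.

[3] T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.

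[4] L. Chen, J. Xu, L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. ICML, 2023.

[5] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR, 2024.

[6] T. Kolda, R. Lewis, V. Torczon. Optimization by direct search. SIAM Review, 2003.

[7] H. Ye, L. Luo. Why does adaptive zeroth-order optimization work? arXiv:2602.01627.

[8] Z. Qin et al. Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. ICML, 2024.

[9] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[10] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[11] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

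[12] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.

[13] Y. Ding, Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082.

[14] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[15] C. Audet, J. Dennis. Mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim., 2006.

[16] R. Neal. Slice sampling. Ann. Statist., 2003.

[17] M. Michel, S. Kapfer, W. Krauth. Generalized event-chain Monte Carlo. J. Chem. Phys., 2014.

[18] R. Cornish et al. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. ICML, 2019.

[19] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.

[20] Y. Kook, S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. Preprint, 2026 (cited from memory; no result of it is used).

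[21] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

[22] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms, 1986.

[23] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[24] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. Séminaire de Probabilités XXXI, 1997.

## Appendix A: Detailed Convergence Analysis

We use the rescaled variables of Section 3.4, so $|\nabla V|\le1$ almost everywhere. Define
$$D\varphi=\nabla\varphi+\tfrac12\varphi\nabla V,\qquad D^*b=-\operatorname{div}b+\tfrac12\nabla V\cdot b .$$
Let $\gamma_u=|\partial_uV|$ for SPZO and $\gamma_u=\mathbb E_\xi|\partial_uV(\cdot;\xi)|$ for SPZO-B. A robust pool has $\mathbb E_uuu^\top\preceq2I$. In both cases, therefore, almost everywhere,
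$$|\partial_uV|\le\gamma_u\le|u|,\qquad\mathbb E_u\gamma_u^2\le2. \tag{1}$$
For $\beta$ in the Sobolev space $H^1(\mathbb R^d)$, put
$$\|\beta\|_u^2=\|\beta\|^2+\|\partial_u\beta\|^2+\|\gamma_u\beta\|^2 .$$

### A.1 Properties of robust pools

**Proof of Lemma 3.2.** (a) The vectors $\Pi u$ are independent, centered and isotropic, with subgaussian norm bounded by an absolute constant. By [23, Theorem 4.6.1], a matrix $A$ with $n$ such rows satisfies
$$\big||Av|-\sqrt n\big|\le C(\sqrt k+t)\quad\text{for all unit }v$$
with probability at least $1-2e^{-t^2}$, where $C$ is absolute.

Let $M=C_1k$. Apply this bound to all $M$ rows with $t^2=\alpha M$. Apply it also to each set of $\lfloor\alpha M\rfloor$ rows with $t^2=\alpha M\log(e/\alpha)+\alpha M$. There are at most $(e/\alpha)^{\alpha M}$ such sets. With probability at least $1-4e^{-\alpha M}$, we obtain
$$\|\mathbb E_u[\Pi uu^\top\Pi^\top]-I\|_{\rm op}\le C\sqrt{\alpha+1/C_1},$$
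and every sublist of proportion at most $\alpha$ contributes at most $C(\alpha\log(e/\alpha)+1/C_1)$ to this average in operator norm.

A small $\alpha$ and then a large integer $C_1$ give the sublist condition with probability at least $0.99$. On this event $|\Pi u|^2\le2M$. Decreasing $\alpha$ to at most $1/(2C_1)$ gives the norm condition and preserves the sublist condition.

(b) Here $\mathbb E_uuu^\top=I$ and $\mathbb E_u(v\cdot u)^4\le3$ for unit $v$. By Cauchy–Schwarz, deleting a proportion $\alpha$ changes $\mathbb E_u(v\cdot u)^2$ by at most $\sqrt{3\alpha}$. Any $\alpha\le10^{-7}$ works. ∎

The next lemma splits a vector field into fields parallel to the pool. We truncate in frequency to control directional derivatives, and then in space to control multiplication by $\gamma_u$.

**Lemma A.1.** Let the pool be $\alpha$-robust and put $\eta=10^{-3/2}$. Every $b\in H^1(\mathbb R^d;\mathbb R^d)$ can be written as $b=\mathbb E_u[\beta_uu]+e$, where $\beta_u\in H^1$ and
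$$\mathbb E_u\|\beta_u\|_u^2\le C(\|b\|^2+\|\nabla b\|^2),\qquad\|e\|\le3\eta\|b\|,\qquad\|\operatorname{div}e\|\le4\eta\|\nabla b\| .$$

**Proof.** Subtracting two instances of Definition 3.1 shows that
$$\mathbb E_u[uu^\top\mathbf 1_{\mathcal B}]\preceq2\eta^2I\quad\text{for every sublist $\mathcal B$ of proportion at most }\alpha. \tag{2}$$

*Truncation in frequency.* Let $\lambda=\sqrt{2/\alpha}$. Define real functions $a_u$ through their Fourier transforms,
$$\widehat a_u(\nu)=(u\cdot\widehat b(\nu))\,\mathbf 1\{|u\cdot\nu|\le\lambda|\nu|\}.$$
For each $\nu$, Markov's inequality shows that the indicator deletes a proportion at most $\alpha$ of the pool. By Definition 3.1 and Plancherel's theorem, $e_1=b-\mathbb E_u[a_uu]$ satisfies
$$\|e_1\|\le\eta^2\|b\|,\qquad\|\operatorname{div}e_1\|\le\eta^2\|\nabla b\|.$$
Plancherel's theorem also gives
$$\mathbb E_u\|a_u\|^2\le2\|b\|^2,\qquad\mathbb E_u\|\nabla a_u\|^2\le2\|\nabla b\|^2,\qquad\mathbb E_u\|\partial_ua_u\|^2\le2\lambda^2\|\nabla b\|^2. \tag{3}$$

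*Truncation in space.* Let $B(x)=(\mathbb E_ua_u(x)^2)^{1/2}$. Then $B\in H^1$ and $|\nabla B|^2\le\mathbb E_u|\nabla a_u|^2$. Hence $\|B\|^2\le2\|b\|^2$ and $\|\nabla B\|^2\le2\|\nabla b\|^2$.

Put $\mu=\lambda/\eta$, and let $\beta_u$ be $a_u$ clipped to $[-\mu B,\mu B]$. Then $|\beta_u|\le\mu B$ and $|\partial_u\beta_u|\le|\partial_ua_u|+\mu|\partial_uB|$. By (1), almost everywhere,
$$\mathbb E_u[\gamma_u^2\beta_u^2]\le2\mu^2B^2.$$
Also $\mathbb E_u(\partial_uB)^2\le2|\nabla B|^2$. Together with (3), these prove the first bound of the lemma.

It remains to bound $e_2=\mathbb E_u[(a_u-\beta_u)u]$. At each $x$, the sublist $\mathcal B(x)=\{u:|a_u(x)|>\mu B(x)\}$ has proportion at most $\mu^{-2}\le\alpha$. Cauchy–Schwarz and (2) give $|e_2|\le\sqrt2\eta B$, so $\|e_2\|\le2\eta\|b\|$.

Almost everywhere,
$$|\partial_u(a_u-\beta_u)|\le(|\partial_ua_u|+\mu|\partial_uB|)\,\mathbf 1_{u\in\mathcal B(x)}.$$
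Since $\operatorname{div}e_2=\mathbb E_u\partial_u(a_u-\beta_u)$, Cauchy–Schwarz and (2) now give
$$|\operatorname{div}e_2|\le\mu^{-1}\big(\mathbb E_u(\partial_ua_u)^2\big)^{1/2}+\sqrt2\eta|\nabla B|.$$
By (3), $\|\operatorname{div}e_2\|\le(\sqrt2+2)\eta\|\nabla b\|$. Take $e=e_1+e_2$. ∎

### A.2 Properties of a step along one direction

Let $P_u$ be the transition kernel given $u$, and let $\mathcal E_u$ be its Dirichlet form. Then $P=\mathbb E_uP_u$ and $\mathcal E=\mathbb E_u\mathcal E_u$.

**Lemma A.2.** Under the hypotheses of Proposition 3.3, the following hold for $f\in L^2(\pi)$ and $\beta\in H^1$.

(a) The kernel $P_u$ is reversible and positive semidefinite on $L^2(\pi)$. Its move $tu$ satisfies $|t|\le1$ and $\mathbb E[t^2\mid x,u]\le2\omega$.

(b) $\big|\int fe^{-V/2}D^*(\beta u)\,dx\big|\le C(\mathcal E_u(f)/\omega)^{1/2}\|\beta\|_u$.

(c) For SPZO, the expected number $n_u(x)$ of trials from $x$ satisfies $n_u\le C\log2d$ and $\int\beta^2n_u\,dx\le C\|\beta\|_u^2$.

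**Proof.** By Fubini's theorem and Cauchy–Schwarz, it suffices to argue on almost every line $z\mapsto x_0+zu$. Primes denote derivatives in $z$, and $\gamma=\gamma_u$. For subsets of the line, $|\cdot|$ denotes length.

*Step 1: a cover adapted to the slope.* Let $\ell(z)$ be the largest $\ell\le1$ with $\int_{z-\ell}^{z+\ell}\gamma\le1$, and put $J(z)=[z-\ell(z),z+\ell(z)]$. The function $\ell$ is $1$-Lipschitz and is at least $\min(1,1/(2|u|))$.

The map $z\mapsto z+\ell(z)/8$ is an increasing bijection. Choose a two-sided orbit $(z_i)_{i\in\mathbb Z}$ of it. Write $\ell_i=\ell(z_i)$ and $I_i=[z_{i-1},z_{i+1}]$. Both gaps adjacent to $z_i$ lie between $\ell_i/9$ and $\ell_i/7$. Thus $|I_i|\le\ell_i/3$, and almost every point lies in exactly two of the $I_i$.

We claim that
$$\sum_i\ell_i^{-1}\sup_{I_i}\beta^2\le C\|\beta\|_u^2. \tag{4}$$
Let $F=|\beta|+|\beta'|+\gamma|\beta|$. If $\ell(z)<1$, then $\int_{J(z)}\gamma=1$, so $\min_{J(z)}|\beta|\le\int_{J(z)}\gamma|\beta|$. If $\ell(z)=1$, then $\min_{J(z)}|\beta|\le\int_{J(z)}|\beta|$. In both cases,
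$$\sup_{J(z)}|\beta|\le\int_{J(z)}F\le2\ell(z)\,\mathcal MF(z),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

For $z\in I_i$ we have $I_i\subset J(z)$ and $\ell(z)\le8\ell_i/7$. Square the last display, integrate over $I_i$, and sum. The one-dimensional maximal inequality $\|\mathcal MF\|\le C\|F\|$ proves (4).

*Step 2: local variances.* Put $v_i=\min_a\int_{I_i}(f-a)^2e^{-V}$. We prove (a) together with
$$\sum_iv_i\le C\,\mathcal E_u(f)/\omega. \tag{5}$$

Consider SPZO first. Its successive intervals are the cells containing the current point in a dyadic grid, whose coarsest cells have length $1$ and a uniformly random offset. Under $\pi$, the current point $z$ and the threshold $y=V(z)+Z$ have joint density $e^{-y}\mathbf 1\{V(z)<y\}$.

Fix the offset and $y$, and let $S=\{V<y\}$. From any point of $S\cap Q$, the search stops in the cell $Q$ with probability
$$w_Q=\frac{|S\cap Q|}{|Q|}\prod_{Q'\supsetneq Q}\Big(1-\frac{|S\cap Q'|}{|Q'|}\Big),$$
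and then returns a uniform point of $S\cap Q$. The kernel is thus a mixture of averaging operators, so it is reversible and positive semidefinite. Moreover,
$$\mathcal E_u(f)=\mathbb E_{\rm offset}\int e^{-y}\sum_Qw_Q\min_a\int_{S\cap Q}(f-a)^2\,dz\,dy. \tag{6}$$
The inner minimum is at least $\frac12\sum_{i:\,I_i\subset S\cap Q}\min_a\int_{I_i}(f-a)^2$.

Let $Q_i$ be the cell containing $z_i$ whose length lies in $(\ell_i/2,\ell_i]$. It contains $I_i$ with probability at least $1/3$ over the offset. If $y>V(z_i)+1$, then $Q_i\subset J(z_i)\subset S$, and hence $\sum_{Q\supseteq Q_i}w_Q=1$. Restrict the $i$-th term in (6) to these events. Since $|V-V(z_i)|\le1$ on $I_i$, we get $\mathcal E_u(f)\ge(6e^2)^{-1}\sum_iv_i$.

For SPZO-B, Poisson thinning shows that a proposal from $z$ to $\tilde z$ is accepted with probability
$$\exp\big(-\mathbb E_\xi(V(\tilde z;\xi)-V(z;\xi))_+\big).$$
The ratio of this probability to its reverse is $e^{V(z)-V(\tilde z)}$, which gives reversibility. Idling with probability $1/2$ gives positive semidefiniteness. Also $\mathbb Et^2\le\omega\sum_j4^{-j}\le2\omega$.

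For $z,\tilde z\in I_i$, the acceptance probability is at least $\exp(-\int_{I_i}\gamma)\ge e^{-1}$. Some $j\le m$ has $2^{-j}\in(\ell_i/2,\ell_i]$. The transition density on $I_i\times I_i$ is therefore at least $c\omega/\ell_i$. Integrating over these squares, which overlap at most twice, gives (5).

*Step 3: proof of (b).* On the line, $e^{-V/2}D^*(\beta u)=-(\beta e^{-V/2})'$. Let $\chi_i$ be the piecewise linear partition of unity with nodes $z_i$, and let $a_i$ attain the minimum defining $v_i$. Each $(\chi_i\beta e^{-V/2})'$ has integral zero. Therefore
$$\Big|\int f\,(\beta e^{-V/2})'\Big|=\Big|\sum_i\int(f-a_i)(\chi_i\beta e^{-V/2})'\Big|\le\sum_i\sqrt{v_i}\,\Big\|\frac{9|\beta|}{\ell_i}+|\beta'|+\gamma|\beta|\Big\|_{L^2(I_i)}.$$
Apply Cauchy–Schwarz, (4) and (5).

*Step 4: proof of (c).* The trial in a cell of length $2^{-j}$ can fail only if $Z\le\int_{z-2^{-j}}^{z+2^{-j}}\gamma$. Hence
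$$n_u(z)\le1+\sum_{j\ge0}\min\Big(1,\int_{z-2^{-j}}^{z+2^{-j}}\gamma\Big).$$
Since $\gamma\le\sqrt{d/\alpha}$, this is at most $C\log2d$.

Now let $z\in I_i$. At most $2+\log_2(1/\ell_i)$ terms have $2^{-j}>\ell_i/2$. All other windows lie in $J(z_i)$, so by Fubini their total integral over $z\in I_i$ is at most $\sum_{2^{-j}\le\ell_i/2}2^{1-j}\le2\ell_i$. It follows that $\int_{I_i}n_u\le C\le C/\ell_i$, and (4) finishes the proof. ∎

### A.3 Proof of Proposition 3.3

Put $\psi=fe^{-V/2}$ and $K=K(f)$. The substitution $\varphi=ge^{-V/2}$ gives
$$K^2=\min_{\varphi\in H^1}\ \|\psi-\varphi\|^2+\|D\varphi\|^2 .$$
The minimum is attained, because $\nabla V$ is bounded and the functional is coercive on $H^1$. For the minimizer, write $r=\psi-\varphi$ and $b=D\varphi$. The Euler–Lagrange equation is $D^*b=r$. It gives $\langle\varphi,r\rangle=\|b\|^2$, and so
$$K^2=\|r\|^2+\|b\|^2=\langle\psi,D^*b\rangle,\qquad\|\varphi\|\le\|\psi\|. \tag{7}$$

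We first show that $b\in H^1$, although $V$ is only Lipschitz. We have $\operatorname{div}b=\frac12\nabla V\cdot b-r$. The field $e^{V/2}b=\nabla(e^{V/2}\varphi)$ has zero curl. Test this identity against $e^{-V/2}$ times a smooth compactly supported function, which is permitted by density. In the sense of distributions, this yields
$$\partial_ib_j-\partial_jb_i=\tfrac12(b_i\partial_jV-b_j\partial_iV).$$
By Plancherel's theorem and Lagrange's identity,
$$\|\nabla b\|^2=\|\operatorname{div}b\|^2+\sum_{i<j}\|\partial_ib_j-\partial_jb_i\|^2\le\big(\|r\|+\tfrac12\|b\|\big)^2+\tfrac14\|b\|^2\le2K^2 .$$

Now decompose $b$ by Lemma A.1. By (7),
$$K^2=\mathbb E_u\langle\psi,D^*(\beta_uu)\rangle+\langle\psi,D^*e\rangle .$$
Lemma A.2(b) and Cauchy–Schwarz bound the first term by $C(\mathcal E(f)/\omega)^{1/2}K$. For the second, write $\psi=\varphi+r$ and integrate by parts in the term containing $\varphi$:
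$$\langle\psi,D^*e\rangle=\langle b,e\rangle+\langle r,D^*e\rangle\le K\big(\tfrac32\|e\|+\|\operatorname{div}e\|\big)\le11\eta K^2\le\tfrac12K^2 .$$
Absorbing this term proves the proposition. ∎

### A.4 Proof of Theorem 3.6

Let $R=\delta/s$ be the rescaled radius, and put $\zeta=d/R=c_0\epsilon/G$. We take $c_0\le1$, so $\zeta\le1$. Let $X_n$ be the rescaled iterate after $n$ steps. Write its density as $\rho_n=f_n^2e^{-V}$ with $f_n\ge0$, and put $K_n=K(f_n)$.

The function $f_0$ is bounded, and reversibility gives $f_{n+1}^2=Pf_n^2$. Since $V$ is bounded below, each $\rho_n$ is bounded. Each also has finite moments, because the steps are bounded. All entropies below are therefore finite.

**Step 1: small $K_n$ implies stationarity.** We show that
$$\mathbb E\operatorname{dist}(0,\partial_RV(X_n))\le4K_n+2\pi\zeta. \tag{8}$$
Let $w=R/(2\sqrt d)$, and let $q$ be the product of $d$ copies of the density $w^{-1}\cos^2(\pi z/(2w))$ on $[-w,w]$. It is supported in the ball of radius $R/2$, and
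$$\int|\nabla q|\le\Big(\int|\nabla q|^2/q\Big)^{1/2}=\frac{\pi\sqrt d}{w}=2\pi\zeta .$$

Let $Y$ be $X_n$ plus an independent draw from $q$. This variable is used only in the analysis. Almost surely,
$$\mathbb E[\nabla V(X_n)\mid Y]\in\partial_{R/2}V(Y)\subset\partial_RV(X_n).$$
The left side of (8) is therefore at most $\|(\rho_n\nabla V)*q\|_{L^1}$.

Use (7) with $\psi=\sqrt{\rho_n}$, so that $\|\psi\|=1$. We have
$$\rho_n\nabla V=(\psi^2-\varphi^2)\nabla V+2\varphi b-\nabla(\varphi^2).$$
The first two terms each have $L^1$ norm at most $2K_n$. The third, after convolution with $q$, has $L^1$ norm at most $\|\varphi\|^2\int|\nabla q|$. This proves (8).

**Step 2: free energy decreases.** This is a standard entropy argument (compare [24]). Write $f=f_n$, $h=f^2$ and $\Phi_n=\int\rho_n(V+\log\rho_n)$. We use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and $0\preceq P\preceq I$:
$$\begin{aligned}\Phi_n-\Phi_{n+1}&=\iint\Big(h(x)\log\frac{h(x)}{Ph(y)}-h(x)+Ph(y)\Big)\pi(dx)P(x,dy)\\&\ge\iint\big(f(x)-\sqrt{Ph(y)}\big)^2\pi(dx)P(x,dy)\\&\ge\|f\|_{L^2(\pi)}^2-\|Pf\|_{L^2(\pi)}^2\ \ge\ \mathcal E(f).\end{aligned} \tag{9}$$
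The second inequality holds because $Pf(y)$ is the best approximation of $f(x)$ by a function of $y$.

**Step 3: the total decrease is bounded.** Since $\pi$ may have infinite mass, we add a confining function to the analysis. Let
$$W(x)=\zeta\sqrt{R^2+|x-\theta_{\rm in}/s|^2}.$$
It satisfies $|\nabla W|\le\zeta$ and $\|\nabla^2W\|_{\rm op}\le\zeta^2/d$. For $|t|\le1$,
$$|W(x+tu)-W(x)|\le|t|\big(|u\cdot\nabla W(x)|+\zeta/(2\alpha)\big).$$
Lemma A.2(a) then gives $\mathbb E(W(X_{n+1})-W(X_n))^2\le C\omega\zeta^2$. By reversibility and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E[W(X_{n+1})-W(X_n)]&=\frac12\iint(f(x)^2-f(y)^2)(W(y)-W(x))\,\pi(dx)P(x,dy)\\&\le\big(2\mathcal E(f)\,\mathbb E(W(X_{n+1})-W(X_n))^2\big)^{1/2}\\&\le\tfrac12\mathcal E(f)+C\omega\zeta^2.\end{aligned} \tag{10}$$

Put $\Psi_n=\Phi_n+\mathbb EW(X_n)$. Gibbs' inequality gives $\Psi_T\ge\inf V-\log\int e^{-W}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
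$$\int e^{-W}\le d!\,\zeta^{-d}(2\pi e/d)^{d/2}\le(2\pi eR^2/d)^{d/2}.$$
The logarithm of the right side is the entropy of $X_0\sim\mathcal N(\theta_{\rm in}/s,R^2I/d)$. Furthermore, $\mathbb EW(X_0)\le\sqrt2\,d$ and $\mathbb EV(X_0)-\inf V\le\Delta/\tau$. As $d\le\Delta/\tau$, we conclude that $\Psi_0-\Psi_T\le3\Delta/\tau$.

Sum (9) and (10) over $n<T$ and apply Proposition 3.3:
$$\frac1T\sum_{n<T}K_n^2\le C\Big(\frac{\Delta}{\omega\tau T}+\zeta^2\Big)\le C\Big(\frac1{c_0C_0}+c_0^2\Big)\frac{\epsilon^2}{G^2}. \tag{11}$$
Choose $c_0\le1/(4\pi)$ small and then $C_0$ large, so that the right side is at most $(\epsilon/(8G))^2$. Since $\partial_\delta L(sx)=G\,\partial_RV(x)$, averaging (8) over $n<T$ proves the stationarity claim in both parts.

**Step 4: number of evaluations.** For SPZO, use (7) again with $\psi=\sqrt{\rho_n}$. We have $K_n\le1$ and $\|\nabla\varphi\|\le\|b\|+\frac12\|\varphi\|\le\frac32$. By (1), $\mathbb E_u\|\varphi\|_u^2\le C$. Lemma A.2(c) bounds the expected cost of the step from $X_n$ by
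$$\mathbb E_u\int\psi^2n_u\le2\,\mathbb E_u\int\varphi^2n_u+2\,\mathbb E_u\int r^2n_u\le C(1+K_n^2\log2d). \tag{12}$$
By (11), the total is $O\big(T(1+(\epsilon/G)^2\log2d)\big)$, which proves (a).

A step of SPZO-B uses at most $2\,\mathbb E[|t||u|]\le C\omega\sqrt d$ evaluations in expectation, where $t$ is the rescaled proposal. Multiplying by $T$ proves (b). ∎

### A.5 Proofs of the corollaries

**Corollary 3.7.** The process $\Pi\theta$ is exactly SPZO for $g$ in $\mathbb R^k$, with pool $\{\Pi u\}$. By Lemma 3.2(a), this pool is robust with probability at least $0.99$. The function $g$ has the same Lipschitz bound and initial gap as $L$, and $\partial_\delta L(\theta)=\Pi^\top\partial_\delta g(\Pi\theta)$. Apply Theorem 3.6(a). ∎

**Corollary 3.8.** Add a constant to $V$ so that $\pi$ is a probability measure. Its Poincaré constant is $C_P/s^2$. For any $g$,
$$\sqrt{\operatorname{Var}_\pi f}\le\|f-g\|_{L^2(\pi)}+\frac{\sqrt{C_P}}{s}\|\nabla g\|_{L^2(\pi)} .$$
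Thus $\operatorname{Var}_\pi f\le(1+C_P/s^2)K(f)^2$, and Proposition 3.3 gives the spectral gap. At stationarity $f=1$ and $K(f)=0$, so the estimate (12) gives the bound on evaluations. ∎
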